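\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Lh}{\hat{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
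\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Inexact Gradient Methods Can Overfit On Separable Data,\\ With a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On data that is separable with a margin, running gradient descent for longer does not spoil its generalization guarantee. We ask whether this remains true when each gradient has relative error $\delta<1$, or equivalently, is multiplied by a time-varying preconditioner of condition number $\kappa=\frac{1+\delta}{1-\delta}$. For the exponential loss it does. For the logistic loss it fails for every $\kappa>1$, and we determine the exponents of the entire worst-case learning curve. With $m$ examples, the generalization error first decreases and then climbs to $\min\{1,m^{2\tau-1}\}$, where $\tau=\big(\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}\big)^2$. Hence there is a phase transition at $\kappa=17+12\sqrt{2}\approx 34$. Below it, every such method has polynomially small error at all times $T\geq m$. Above it, some method fits the training set and has error $1-o(1)$ for $\exp(m^{\Omega(1)})$ iterations, although the margin is a constant and the iterates converge in direction to the max-margin predictor.
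\end{abstract}

\section{Introduction}

When gradient descent minimizes the logistic or exponential loss on linearly separable data, its direction tends to that of the max-margin predictor \citep{soudry,jitelgarsky}. This convergence is too slow to say much about the predictors one actually computes. \citet{shamir} showed that these predictors generalize as well: with $m$ examples and margin $\gamma$, the error after $T$ iterations is $\tilde{\Ocal}(1/\gamma^2T+1/\gamma^2m)$ for every $T$. \citet{sk22,sk23} later proved tight bounds on the population surrogate risk for general smooth losses.

These analyses use the fact that a gradient step moves towards every vector of sufficiently small empirical risk, which keeps the norm of the iterates small. This property is lost once the gradient is rounded, sparsified, or multiplied by a preconditioner that changes over time. A standard model for all of these is
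\begin{equation}\label{eq:gd}
\bw_{t+1}=\bw_t-\eta\,\bg_t~,\qquad \norm{\bg_t-\nabla\Lh(\bw_t)}\leq\delta\norm{\nabla\Lh(\bw_t)}~,
\end{equation}
where $\Lh$ is the empirical risk and $\delta<1$. Up to the scale of $\eta$, this is the same as allowing arbitrary preconditioners with eigenvalues in $[1,\kappa]$, where $\kappa=(1+\delta)/(1-\delta)$. Such a method still decreases the empirical risk at each step and drives it to zero. How inexact can the gradients be before it starts to overfit?

We answer this question for both losses. With the exponential loss, a short argument recovers the guarantee of \citet{shamir} for every $\delta<1$. With the logistic loss, the answer is governed by
\[
c:=\sqrt{1-\delta^2}\qquad\text{and}\qquad \tau:=\frac{1-c}{1+c}=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2~.
\]
We prove that, simultaneously for all $T$ and all methods obeying \eqref{eq:gd}, the generalization error is
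\begin{equation}\label{eq:main}
\tilde{\Ocal}\left(\frac{1}{(\gamma^2T)^{1-\tau}}+\frac{\min\{(\gamma^2T)^{1-c},\,m^{2\tau}\}}{\gamma^2m}\right)~.
\end{equation}
We also prove that none of the three exponents $1-\tau$, $1-c$ and $2\tau$ can be improved where the bound is nontrivial, even for a constant margin. At $\delta=0$, \eqref{eq:main} is the bound of \citet{shamir}. For $\delta>0$ there are three consequences.
\begin{itemize}
\item \emph{Every $\delta>0$ permits overfitting.} For a constant margin, stopping at $T=m$ guarantees error $\tilde\Ocal(m^{-c})$. Continuing the same run can increase the error by a factor polynomial in $m$.
\item \emph{There is a sharp threshold at $\tau=\frac12$}, that is, at $\delta=\frac{\sqrt8}{3}$ or $\kappa=17+12\sqrt2$. Below it, the error is $m^{-\Omega(1)}$ at all times $T\geq m$. Above it, the error can be $1-o(1)$ while the training error is zero.
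\item \emph{The asymptotic implicit bias does not detect this.} Our overfitting runs converge in direction to the max-margin predictor. Moreover, the two losses have the same tail, yet only one of them overfits. \citet{jdst} asked for a finer comparison of these two losses, and this gives a separation in generalization error.
\end{itemize}

Relative errors are well studied in optimization; see \citet{deklerk,vasin,vernimmen} and their references. These works bound function values and gradient norms, not generalization. On separable data, \citet{gunasekar} and \citet{qian} studied the limiting direction of steepest descent and AdaGrad. We know of no earlier finite-time generalization bound for the whole class in \eqref{eq:gd}. The easy estimate $\norm{\bw_T}=\Ocal(\sqrt T)$ gives nothing once $T\geq m$.

Several of our ingredients are borrowed. The route from a norm bound, through a count of margin violations, to generalization is that of \citet{shamir}, and \lemref{lem:key} extends his Lemma~1. Trading the growth of a norm against the decay of an error is familiar from greedy approximation \citep{devore}. The resulting estimate on the empirical risk (\lemref{lem:risk}) is only a tool here, and combining it with Markov's inequality gives neither the exponent $1-\tau$ nor the exponent $2\tau$. Our lower bound uses groups of unequal sizes, as does the two-group example of \citet{shamir}, and rare points with private coordinates, a standard device in sample complexity lower bounds.

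\secref{sec:prelim} fixes the setting. \secref{sec:flow} proves \eqref{eq:main} in continuous time, and \secref{sec:gd} transfers it to discrete time. \secref{sec:tight} gives the matching lower bounds. Appendix~\ref{app:exp} treats the exponential loss, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

Vectors are boldfaced, $\norm{\cdot}$ is the Euclidean norm, and $[n]=\{1,\ldots,n\}$. Labels are absorbed into the data points, so the generalization error under a distribution $\Dcal$ is $\err(\bw):=\Pr_{\bx\sim\Dcal}(\bx^\top\bw\leq0)$. For a dataset $\bx_1,\ldots,\bx_m$ with $m\geq2$, let
\[
\Lh(\bw):=\frac1m\sum_{i=1}^m\ell(\bx_i^\top\bw)~,\quad
G(\bw):=\frac1m\sum_{i=1}^m|\ell'(\bx_i^\top\bw)|~,\quad
V_\theta(\bw):=\frac{|\{i:\bx_i^\top\bw\leq\theta\}|}{m}~.
\]

\begin{assumption}\label{as:sep}
There are a unit vector $\bu$ and $\gamma\in(0,1]$ such that every data point satisfies $\norm{\bx}\leq1$ and $\bx^\top\bu\geq\gamma$. For a distribution, this is required almost surely.
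\end{assumption}

Since $-\nabla\Lh^\top\bu\geq\gamma G$, this assumption gives $\gamma G\leq\norm{\nabla\Lh}\leq G$. The logistic loss $\log(1+e^{-z})$ and the exponential loss $e^{-z}$ both satisfy $0\leq\ell''\leq|\ell'|\leq\ell\leq e^{-z}$. The logistic loss also satisfies $\ell''\leq\frac14$ and $|\ell'(z)|\geq\frac12\min\{1,e^{-z}\}$. By considering whether some point is misclassified, we get for the logistic loss that
\begin{equation}\label{eq:gradlow}
\norm{\nabla\Lh(\bw)}~\geq~\frac\gamma2\min\left\{\frac1m,\Lh(\bw)\right\}~.
\end{equation}

Squaring the inequality $\norm{\bg-\bh}\leq\delta\norm{\bh}$ gives $\norm{\bg}^2+c^2\norm{\bh}^2\leq2\bg^\top\bh$. Hence it implies
\begin{equation}\label{eq:cone}
\norm{\bg}^2\leq2\bg^\top\bh~,\qquad \norm{\bh}^2\leq\frac{2}{c^2}\,\bg^\top\bh~,\qquad \norm{\bg}\norm{\bh}\leq\frac1c\,\bg^\top\bh~.
\end{equation}
We will use the identities $1-\tau=\frac{2c}{1+c}$ and $(1-c)(1+\tau)=2\tau$.

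Finally, we need the margin bound of \citet[Theorem 2]{gkl}, in the following rescaled form. For $m$ i.i.d.\ points from a distribution on the unit ball, with probability at least $1-\xi$, all $\bw$ and all $\theta>0$ satisfy
\begin{equation}\label{eq:margin}
\err(\bw)~\leq~\Ocal\left(V_\theta(\bw)+\frac{(\norm{\bw}/\theta)^2\log m+\log(1/\xi)}{m}\right)~,
\end{equation}
with a universal constant.

\section{Inexact Gradient Flow}\label{sec:flow}

An inexact gradient flow is a continuous, piecewise $C^1$ path with $\bw(0)=\mathbf 0$ and $\norm{\dot\bw+\nabla\Lh(\bw)}\leq\delta\norm{\nabla\Lh(\bw)}$. We work with a slightly larger class of paths, which will also cover discrete time. Write $s(t):=-\frac{d}{dt}\Lh(\bw(t))$.

\begin{assumption}\label{as:path}
The path $\bw(t)$ is continuous, piecewise $C^1$, and starts at $\mathbf 0$. For some constant $C$, on every piece,
\[
\text{(a)}~~\max\{\norm{\dot\bw}^2,\norm{\nabla\Lh(\bw)}^2\}\leq Cs~,\qquad
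\text{(b)}~~\norm{\dot\bw}\norm{\nabla\Lh(\bw)}\leq\left(\frac1c+C\Lh(\bw)\right)s~.
\]
\end{assumption}

By \eqref{eq:cone}, inexact gradient flows satisfy this with $C=2/c^2$. Part (a) implies that $\Lh(\bw(t))$ is nonincreasing. In this section, $\lesssim$ and $\gtrsim$ hide factors that depend only on $\delta$ and $C$. Our first result controls the margin violations and the norm at every time.

\begin{theorem}\label{thm:key}
Under Assumptions \ref{as:sep} and \ref{as:path}, with the logistic loss, every $T$ with $S:=\gamma^2T\geq3$ satisfies
\[
V_1(\bw(T))\lesssim\left(\frac{\log S}{S}\right)^{1-\tau}
\quad\text{and}\quad
\norm{\bw(T)}\lesssim\frac1\gamma\min\left\{S^{\frac{1-c}{2}}\log S~,~m^\tau\log m+\log\frac{1}{\Lh(\bw(T))}\right\}~.
\]
\end{theorem}

The proof rests on the next lemma. It says that the distance to a better vector can change, in either direction, only as fast as a power of the gap in risk. We apply it forwards in time to bound the norm, and backwards in time to bound the margin violations.

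\begin{lemma}\label{lem:key}
Fix $\bz$, and let $R(t):=\norm{\bw(t)-\bz}^2$, $\Delta(t):=\Lh(\bw(t))-\Lh(\bz)$ and $k(t):=\frac1c+C\Lh(\bw(t))$. Under Assumption \ref{as:path}, whenever $\Delta>0$,
\[
-(k+1)\frac{s}{\Delta}~\leq~\frac{d}{dt}\log R~\leq~(k-1)\frac{s}{\Delta}
\qquad\text{and}\qquad s\geq\frac{\Delta^2}{CR}~.
\]
\end{lemma}
\begin{proof}
Let $\br=\bw-\bz$ and $\bh=\nabla\Lh(\bw)$. Convexity gives $\br^\top\bh\geq\Delta$. Thus $\Delta^2\leq R\norm{\bh}^2\leq CRs$, which is the last claim. The matrix $2\br\br^\top/R-\mathrm{Id}$ is orthogonal, so
\[
\left|\frac{2(\br^\top\bh)(\br^\top\dot\bw)}{R}-\bh^\top\dot\bw\right|~\leq~\norm{\bh}\norm{\dot\bw}~\leq~ks~.
\]
(The first inequality is a form of Buzano's inequality.) We have $\bh^\top\dot\bw=-s$ and $2\br^\top\dot\bw/R=\frac{d}{dt}\log R$. Therefore $(\br^\top\bh)\frac{d}{dt}\log R$ lies in $[-(k+1)s,(k-1)s]$. This interval contains $0$ and $\br^\top\bh\geq\Delta$, so $\Delta\frac{d}{dt}\log R$ lies in it too.
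\end{proof}

\begin{lemma}\label{lem:risk}
In the setting of \thmref{thm:key}, for $\epsilon\in(0,1]$ let $t_\epsilon$ be the first time at which $\Lh(\bw(t))\leq\epsilon$, and let $B(\epsilon):=\gamma^{-1}\epsilon^{-\frac{1-c}{2c}}\log(2/\epsilon)$. Then $\norm{\bw(t)}\lesssim B(\epsilon)$ for all $t\leq t_\epsilon$, and $t_\epsilon\lesssim B(\epsilon)^2/\epsilon$.
\end{lemma}
\begin{proof}
We may assume $t_\epsilon>0$. Take $\bz=\gamma^{-1}\log(2/\epsilon)\bu$, so that $\Lh(\bz)\leq\epsilon/2$. Up to time $t_\epsilon$ we have $1\geq\Delta\geq\Lh/2\geq\epsilon/2$. Since $s=-\dot\Delta$, integrating the upper bound in \lemref{lem:key} gives
\[
\log\frac{R(t)}{\norm{\bz}^2}~\leq~\left(\frac1c-1\right)\log\frac2\epsilon+2C\int_0^ts~\leq~\left(\frac1c-1\right)\log\frac2\epsilon+2C~.
\]
So $R(t)\lesssim B(\epsilon)^2$, and $\norm{\bw(t)}\leq\norm{\bz}+\sqrt{R(t)}\lesssim B(\epsilon)$. Moreover, $\frac{d}{dt}(1/\Delta)=s/\Delta^2\gtrsim B(\epsilon)^{-2}$, while $1/\Delta\leq2/\epsilon$. This bounds $t_\epsilon$.
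\end{proof}

\begin{proof}[Proof of \thmref{thm:key}]
Let $\epsilon:=\min\{1,(C_1\log^2(S)/S)^c\}$, where $C_1\geq1$ is a constant. Then $\epsilon\geq S^{-c}$ and $\log(2/\epsilon)\leq2\log S$. By \lemref{lem:risk}, $t_\epsilon\lesssim T/C_1$ (if $\epsilon=1$ then $t_\epsilon=0$). Fix $C_1$ so that $t_\epsilon\leq T/2$.

\emph{The norm.} By Assumption \ref{as:path}(a) and Cauchy--Schwarz, the path has length at most $\sqrt{CT\epsilon}$ between times $t_\epsilon$ and $T$. Hence
\[
\norm{\bw(T)}~\lesssim~B(\epsilon)+\sqrt{T\epsilon}~\lesssim~\gamma^{-1}S^{\frac{1-c}2}\log S~.
\]
For the other bound, Assumption \ref{as:path}(a) and \eqref{eq:gradlow} give
\[
\norm{\dot\bw}~\leq~\frac{Cs}{\norm{\nabla\Lh}}~\leq~\frac{2C}{\gamma}\left(m+\frac1{\Lh}\right)s~.
\]
For any $\epsilon'\in(0,1]$, use \lemref{lem:risk} up to time $t_{\epsilon'}$ and integrate this inequality afterwards. This gives
\[
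\norm{\bw(T)}~\lesssim~B(\epsilon')+\frac1\gamma\left(m\epsilon'+\log\frac1{\Lh(\bw(T))}\right)~.
\]
Choose $\epsilon'=m^{\tau-1}$, for which $m\epsilon'=m^\tau$ and $B(\epsilon')\lesssim\gamma^{-1}m^\tau\log m$.

\emph{The margin violations.} Apply \lemref{lem:key} with $\bz=\bw(T)+\bu/\gamma$. Passing from $\bw(T)$ to $\bz$ raises each $\bx_i^\top\bw$ by at least $1$. The function $\ell(z)-\ell(z+1)$ is positive and nonincreasing, so
\[
\Delta(T)~\geq~(\ell(1)-\ell(2))\,V_1(\bw(T))~.
\]
It therefore suffices to bound $\Delta(T)$, and we may assume $\Delta(T)\geq1/S$. For $t\in[T/2,T]$ we have $\Delta(T)\leq\Delta(t)\leq\Lh(\bw(t))\leq\epsilon$. Integrate the lower bound in \lemref{lem:key} from $t$ to $T$, and use $R(T)=\gamma^{-2}$:
\[
R(t)~\leq~\frac1{\gamma^2}\left(\frac{\Delta(t)}{\Delta(T)}\right)^{1+\frac1c+C\epsilon}~\lesssim~\frac1{\gamma^2}\left(\frac{\Delta(t)}{\Delta(T)}\right)^{1+\frac1c}~.
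\]
The second step holds because the ratio is at most $S$ and $\epsilon\log S\lesssim1$. By the last claim of \lemref{lem:key},
\[
-\frac{d}{dt}\Delta^{1/c}~=~\frac1c\,\Delta^{\frac1c-1}s~\geq~\frac{\Delta^{1+\frac1c}}{CR}~\gtrsim~\gamma^2\Delta(T)^{1+\frac1c}~.
\]
Integrating over $[T/2,T]$ yields $S\,\Delta(T)^{1+1/c}\lesssim\epsilon^{1/c}\lesssim\log^2(S)/S$. Thus $\Delta(T)\lesssim(\log(S)/S)^{2c/(1+c)}$, and $2c/(1+c)=1-\tau$.
\end{proof}

We can now state \eqref{eq:main} precisely.

\begin{theorem}\label{thm:gen}
Draw $m$ points i.i.d.\ from a distribution satisfying Assumption \ref{as:sep}, and use the logistic loss. With probability at least $1-\xi$, for all paths satisfying Assumption \ref{as:path} and all $T$ with $S:=\gamma^2T\geq3$,
\[
\err(\bw(T))~\lesssim~\left(\frac{\log S}{S}\right)^{1-\tau}+\frac{\min\{S^{1-c},m^{2\tau}\}\log^3m}{\gamma^2m}+\frac{\log(1/\xi)}{m}~.
\]
\end{theorem}
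\begin{proof}
Write $\bw=\bw(T)$ and $\Lh=\Lh(\bw)$. If $\Lh\geq m^{-4}$, set $\theta=1$. Otherwise set $\theta=\frac12\log(1/\Lh)\geq1$. In the latter case each $\ell(\bx_i^\top\bw)$ is at most $m\Lh<\log2$. So $\bx_i^\top\bw>0$ and $e^{-\bx_i^\top\bw}\leq2m\Lh<\Lh^{1/2}$, which means that $V_\theta(\bw)=0$. In both cases $V_\theta(\bw)\leq V_1(\bw)$, and \thmref{thm:key} gives
\[
\frac{\norm{\bw}}{\theta}~\lesssim~\frac1\gamma\min\left\{S^{\frac{1-c}2}\log S,\,m^\tau\log m\right\}~\lesssim~\frac{\log m}{\gamma}\min\left\{S^{\frac{1-c}2},m^\tau\right\}~.
\]
For the last step, use the first term if $S\leq m^{1+\tau}$ and the second otherwise. Now apply \eqref{eq:margin}.
\end{proof}

\section{Inexact and Preconditioned Gradient Descent}\label{sec:gd}

By inexact gradient descent we mean any sequence satisfying \eqref{eq:gd} with $\bw_0=\mathbf 0$. Discrete time needs no separate analysis, because of the following lemma, proved in Appendix~\ref{app:proofs}.

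\begin{lemma}\label{lem:interp}
Suppose Assumption \ref{as:sep} holds, and that $\ell$ is the logistic loss with $\eta\leq1$ or the exponential loss with $\eta\leq\frac18$. Then the piecewise linear path through the iterates of inexact gradient descent, with $\bw(t)=\bw_t$ at integer times, satisfies Assumption \ref{as:path}. The constant $C$ depends only on $\delta$ and $\eta$.
\end{lemma}

The next theorem is an immediate consequence.

\begin{theorem}\label{thm:gd}
Theorems \ref{thm:key} and \ref{thm:gen} hold for the iterates $\bw_T$ of inexact gradient descent with step size $\eta\in(0,1]$. The hidden constants depend only on $\delta$ and $\eta$.
\end{theorem}

This covers $\bg_t=M_t\nabla\Lh(\bw_t)$ for any symmetric matrices $M_t$ with eigenvalues in $[1-\delta,1+\delta]$, however they depend on the data. Conversely, every run of \eqref{eq:gd} has this form. Indeed, if $\norm{\bg-\bh}=\delta'\norm{\bh}$ with $\delta'\leq\delta$, then $\bg-\bh=\delta'Q\bh$ where $Q$ is a reflection or the identity, and we can take $M=\mathrm{Id}+\delta'Q$. So the lower bounds below also apply to preconditioned gradient descent.

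As another example, keeping only the $k$ largest of the $d$ gradient coordinates (in magnitude) satisfies \eqref{eq:gd} with $c^2=k/d$. Since $\tau<\frac12$ exactly when $c>\frac13$, keeping any fixed fraction above $1/9$ gives polynomially small error at all times $T\geq m$.

\section{Tightness}\label{sec:tight}

We now show that the exponents in \thmref{thm:gd} are optimal. Here asymptotic notation refers to $m\to\infty$, with all constants fixed.

\begin{theorem}\label{thm:low}
Fix $\delta\in(0,1)$ and $\eta,\nu\in(0,1]$. For each $\lambda$ in either item below, there is a constant $\gamma>0$ with the following property. For all large $m$, there is a distribution satisfying Assumption \ref{as:sep} such that, with probability $1-o(1)$ over the sample, some run of inexact gradient descent on the logistic loss behaves as stated.
\begin{enumerate}
\item For $\lambda\in(0,1+\tau]$: at all times $m^\lambda\leq t\leq\exp(m^{\Omega(1)})$,
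\[
\err(\bw_t)~\geq~\min\left\{1-o(1),~m^{\lambda(1-c)-1-\nu}\right\}~.
\]
From time $\lceil m^{2/c}\rceil$ on, the run has zero training error and uses exact gradients.
\item For $\lambda\in(0,1]$: at some time $t\in[m^\lambda,m^{\lambda+\nu}]$, we have $\err(\bw_t)\geq m^{-\lambda(1-\tau)-\nu}$.
\end{enumerate}
\end{theorem}

Item 2 matches the first term of \eqref{eq:main}, which can dominate only when $T\leq m$. Item 1 matches the second term. At $\lambda=1+\tau$ it gives error $m^{2\tau-1-\nu}$ if $\tau\leq\frac12$, and error $1-o(1)$ if $\tau>\frac12$ and $\nu$ is small. The run in item 1 converges in direction to the max-margin predictor, since exact gradient descent does so from any starting point \citep[Theorem 3]{soudry}.

The theorem is a worst-case statement about the class in \eqref{eq:gd}, in a dimension that grows with $m$. It does not say that a particular optimizer overfits. It also leaves open whether the error tends to zero at exactly $\tau=\frac12$.

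The construction exploits the fact that the logistic loss has an almost constant slope on badly misclassified points. A small group of points can therefore be pushed far to the wrong side, while the gradient is dominated by a larger group that is being corrected. The small group then has to be corrected over a longer distance, during which still smaller groups are pushed even further. This produces a spiral of length about $m^\tau$. Spending a small part of each step in a direction invisible to the training set is then enough to misclassify about $m^{2\tau}$ unseen points. The spiral is given by the following lemma, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:spiral}
Let $\mu>0$ and $0<c_0<\frac{|\mu-1|}{\mu+1}$. There are constants $\beta\in(0,1)$, $A>0$ and $I\in\mathbb N$ such that the following holds with $\alpha:=\beta^\mu$. Let $K,J,P,p_1,\ldots,p_J$ depend on $m$, where $K\to\infty$, $P\alpha^J\geq e^{-K/4}$, $\sum_jp_j\leq1$, and $p_j=(1+o(1))P\alpha^j$ uniformly in $j$. On $\reals^J$ define
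\[
F(\by):=\sum_{j=1}^Jp_j\,\ell\left(\frac{y(j)}2\right)~,\qquad
y_n(j):=\begin{cases}K&j\leq n~,\\-AK\beta^{-n}\,|\beta^{j-n}-\alpha^{j-n}|&j>n~.\end{cases}
\]
Then for large $m$, uniformly over $0\leq n<J-I$ and all $\by$ within distance $1$ of the segment $[\by_n,\by_{n+1}]$:
\begin{enumerate}
\item The angle between $-\nabla F(\by)$ and $\mathrm{sign}(\mu-1)(\by_{n+1}-\by_n)$ has cosine at least $c_0$.
\item Both $\norm{\nabla F(\by)}$ and $\norm{\nabla F(\by)}_1$ are $\Theta(P\alpha^n)$, and $\norm{\by_{n+1}-\by_n}=\Theta(K\beta^{-n})$.
\end{enumerate}
\end{lemma}

Thus the polygon $\by_0,\ldots,\by_{J-I}$ is a descent path when traversed outwards if $\mu>1$, and inwards if $\mu<1$. We say that $\by$ \emph{tracks} the polygon if each step is the projection of $-\eta\nabla F(\by)$ on the direction of the current segment, and we switch to the next segment once the length of the current one has been covered. Each switch overshoots by at most $\sum_jp_j$. We will always have $J\sum_jp_j=o(1)$, so by induction $\by$ stays within distance $1$ of the current segment. By the lemma, a tracking step has relative error at most $\delta_0:=\sqrt{1-c_0^2}$, and
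\begin{equation}\label{eq:time}
\text{the segment $[\by_n,\by_{n+1}]$ takes}\quad\Theta\left(\frac{K\beta^{-n}}{P\alpha^n}\right)\quad\text{steps.}
\end{equation}

\begin{proof}[Proof of \thmref{thm:low}]
We prove item 1 here. Item 2 adds an inward spiral to the same construction, and is proved in Appendix~\ref{app:proofs}. Let $E:=\lambda(1-c)$, and assume without loss of generality that $\nu<E$.

\emph{Constants.} Take $\tau_0<\tau$ close to $\tau$ and $\epsilon>0$ small, as specified below. Pick $c_0$ with $c<c_0<\frac{1-\tau_0}{1+\tau_0}$, and let $\zeta:=(\delta-\delta_0)/3>0$. Take $\alpha,\beta,A,I$ from \lemref{lem:spiral} with $\mu=1/\tau_0$. Constants $\rho\leq\frac12$ and $\gamma\leq\frac14$ are chosen last, in this order. Set
\[
T_0:=\lceil m^{2/c}\rceil~,\qquad K:=4\log T_0~,\qquad P:=m^{-2\epsilon}~,\qquad N:=\lceil m^{E-3\nu/4}\rceil~,
\]
and let $J=\Theta(\log m)$ be the largest integer with $P\alpha^J\geq m^{\epsilon-1}$.

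\emph{The distribution.} Let $\bu,\ba,\bb,\be_1,\ldots,\be_J,\bff_1,\ldots,\bff_N$ be orthonormal. The distribution consists of
\begin{itemize}
\item spiral points $\gamma\bu+\frac12\be_j$, each with probability $P\alpha^j$;
\item rare points $\gamma\bu+\rho\ba+\gamma(\bb+\bff_i)$, each with probability $\pi:=\min\{m^{-1-\nu/8},(1-\sum_jP\alpha^j)/N\}$;
\item the point $\gamma\bu+\rho\ba$, with the remaining probability.
\end{itemize}
Assumption \ref{as:sep} holds. By Chernoff's bound, with probability $1-o(1)$ the empirical frequencies of the spiral points are $p_j=(1+o(1))P\alpha^j$, uniformly in $j$. Each rare point is sampled with probability at most $m^{-\nu/8}$. So by Markov's inequality, with probability $1-o(1)$ the unseen rare points have total mass
\begin{equation}\label{eq:mass}
(1-o(1))N\pi~\geq~\min\{1-o(1),m^{E-1-\nu}\}~.
\end{equation}
Condition on both events.

Let $\bn$ be the unit vector in the direction of $\sum_{i\text{ seen}}\bff_i-\bb$. It is orthogonal to all training points. Until time $T_0$ the iterates will have the form $\bw=a\,\ba+\sum_jy(j)\be_j+v\,\bn$. For such vectors,
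\[
\Lh(\bw)=p_0\,\ell(\rho a)+F(\by)~,\qquad G(\bw)=|\partial_a\Lh|/\rho+2\norm{\nabla F(\by)}_1~,
\]
where $p_0=1-o(1)$. Let $\bh=(\partial_a\Lh,\nabla F)$ be the projection of $\nabla\Lh$ on the span of $\ba$ and the $\be_j$. Then $\norm{\nabla\Lh-\bh}\leq2\gamma G$.

\emph{The run.} The coordinate $a$ always takes exact gradient steps. Thus $z_t:=\rho a_t$ obeys $z_{t+1}=z_t+\eta\rho^2p_0/(1+e^{z_t})$, and $e^{z_{t+1}}-e^{z_t}\in[\eta\rho^2p_0/2,\,2\eta\rho^2]$. It follows that
\begin{equation}\label{eq:bulk}
\rho a_t=\log(1+t)+\Ocal(1)\qquad\text{and}\qquad|\partial_a\Lh(\bw_t)|=\Theta\left(\frac1{1+t}\right)~.
\end{equation}
Until time $T_0$, the other coordinates go through the following phases. Each step has a \emph{main} part, which includes the step in $a$, and possibly an \emph{extra} part.
\begin{enumerate}
\item The main part changes only $a$. The extra part moves $\by$ straight towards $\by_0$, by $\zeta$ times the step in $a$ (or less, to land exactly on $\by_0$). We have $\norm{\by_0}\leq C_2\log m$ with $C_2$ independent of $\rho$. Choose $\rho\leq\zeta\epsilon/(2C_2)$. By \eqref{eq:bulk}, this phase ends by time $m^\epsilon$. During it, $\norm{\nabla F}_1=\Ocal(m^{-2\epsilon})=o(|\partial_a\Lh|)$.
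\item In the main part, $\by$ tracks the polygon from $\by_0$ to $\by_{J-I}$. The extra part increases $v$ by $\zeta$ times the length of the tracking step.
\item In the main part, the last $I$ coordinates of $\by$ take exact gradient steps. There is no extra part. The other coordinates of $\by$ stay fixed and are at least $K-1$, so they contribute $\Ocal(T_0^{-2})=o(|\partial_a\Lh|)$ to $\norm{\nabla F}_1$.
\end{enumerate}
In each phase, the main part is within $(\delta_0+o(1))\eta\norm{\bh}$ of $-\eta\bh$, and the extra part has norm at most $\zeta\eta\norm{\bh}$. Also $G\leq C_3\norm{\bh}$ for a constant $C_3$, using \lemref{lem:spiral} in phase 2 and Cauchy--Schwarz on $I$ coordinates in phase 3. The evolution of $(a,\by)$ does not involve $\gamma$, so neither does $C_3$. Choose $\gamma\leq\zeta/(2C_3)$. Since $\norm{\bh}\leq\norm{\nabla\Lh}$, the total relative error is at most $\delta_0+2\zeta+o(1)\leq\delta$. So the run satisfies \eqref{eq:gd}.

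\emph{The error until time $T_0$.} Let $n\leq J-I$ be the largest integer with $(\alpha\beta)^{-n}\leq m^{\lambda-3\epsilon}$. By \eqref{eq:time}, the first $n$ segments are completed by time $m^\epsilon+\Ocal(Km^{\lambda-\epsilon})\leq m^\lambda$. From then on, recalling that $\alpha=\beta^{1/\tau_0}$,
\[
v~=~\Omega(\beta^{-n})~=~\Omega\left(\min\left\{m^{(\lambda-3\epsilon)\frac{\tau_0}{1+\tau_0}},\,m^{(1-3\epsilon)\tau_0}\right\}\right)~.
\]
As $\epsilon\to0$ and $\tau_0\to\tau$, the exponent tends to $\min\{\frac{\lambda\tau}{1+\tau},\tau\}=E/2$. Fix $\epsilon$ and $\tau_0$ so that $v\geq m^{E/2-\nu/4}$. For $m^\lambda\leq t\leq T_0$, every unseen rare point $\bx$ then satisfies
\begin{equation}\label{eq:neg}
\bx^\top\bw_t~\leq~\rho a_t-\frac{\gamma v}{\sqrt{N+1}}~\leq~\Ocal(\log m)-\Omega(m^{\nu/8})~.
\end{equation}
Together with \eqref{eq:mass}, this gives the claimed error.

\emph{After time $T_0$.} Use exact gradients. By Lemmas \ref{lem:risk} and \ref{lem:interp}, $t_{1/(2m)}=\Ocal(m^{1/c}\log^2m)\leq T_0$. So $\Lh\leq\frac1{2m}$ from time $T_0$ on, and the training error is zero. By \eqref{eq:gradlow} and Assumption \ref{as:path}(a), we then have $\frac{d}{dt}(1/\Lh)\geq\gamma^2/(4C)$. Hence $\norm{\nabla\Lh(\bw_{T_0+t})}\leq\Lh(\bw_{T_0+t})=\Ocal(1/(1+t))$, and the next $t$ steps move the iterate by $\Ocal(\log(2+t))$. By \eqref{eq:neg}, the unseen rare points remain misclassified until time $\exp(m^{\nu/9})$.
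\end{proof}

\appendix

\section{The Exponential Loss}\label{app:exp}

With the exponential loss, the weight of a point in the gradient equals its loss, so no group can be pushed far to the wrong side unnoticed. The usual margin argument for boosting and steepest descent \citep{telgarsky,gunasekar} then applies for every $\delta<1$.

\begin{theorem}
Draw $m$ points i.i.d.\ from a distribution satisfying Assumption \ref{as:sep}, and use the exponential loss. With probability at least $1-\xi$, every inexact gradient flow, and every run of inexact gradient descent with $\eta\leq\frac18$, satisfies for all $T>0$
\[
\err(\bw(T))~\lesssim~\frac1{\gamma^2T}+\frac{\log^3m}{\gamma^2m}+\frac{\log(1/\xi)}m~,
\]
where the hidden constant depends only on $\delta$ and $\eta$.
\end{theorem}
\begin{proof}
Assumption \ref{as:path} holds by \eqref{eq:cone} or \lemref{lem:interp}. Here $G=\Lh$, so $\norm{\nabla\Lh}\geq\gamma\Lh$. Part (a) of the assumption gives $s\geq\gamma^2\Lh^2/C$ and $\norm{\dot\bw}\leq Cs/(\gamma\Lh)$. Integrating, at time $T$ we have $\Lh\leq C/(\gamma^2T)$ and $\norm{\bw}\leq\frac C\gamma\log(1/\Lh)$. If $\Lh\geq m^{-4}$, apply \eqref{eq:margin} with $\theta=1$, using $V_1\leq e\Lh$. Otherwise apply it with $\theta=\frac12\log(1/\Lh)$, for which $V_\theta=0$ because $e^{-\bx_i^\top\bw}\leq m\Lh<\Lh^{1/2}$.
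\end{proof}

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of \lemref{lem:interp}}

Consider one step, and let $\bh=\nabla\Lh(\bw_t)$, $\bd=-\eta\bg_t$ and $s_t=-\bh^\top\bd$. By \eqref{eq:cone},
\[
\norm{\bd}^2\leq2\eta s_t~,\qquad\norm{\bh}^2\leq\frac{2s_t}{\eta c^2}~,\qquad\norm{\bd}\norm{\bh}\leq\frac{s_t}c~.
\]
Assume inductively that $\Lh(\bw_t)\leq1$, so that $\norm{\bd}\leq2\eta\norm{\bh}\leq2\eta$. Since $|\ell'|\leq\ell$, the values of $\Lh$ on the segment $[\bw_t,\bw_{t+1}]$ differ by a factor of at most $e^{2\eta}$. Let $H$ be the largest norm of $\nabla^2\Lh$ on this segment. Since $\ell''\leq\ell$, we have $H\leq e^{2\eta}\Lh(\bw)$ for every $\bw$ on it. Also $\eta H\leq\frac14$, because $H\leq\frac14$ for the logistic loss and $H\leq e^{1/4}$ for the exponential loss.

At any $\bw$ on the segment, $\dot\bw=\bd$ and $\norm{\nabla\Lh(\bw)-\bh}\leq H\norm{\bd}\leq\norm{\bh}/2$. Therefore
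\[
s~\geq~s_t-H\norm{\bd}^2~\geq~(1-2\eta H)s_t~\geq~s_t/2~.
\]
This proves (a). It also shows that $\Lh$ does not increase, which completes the induction. Finally,
\[
\norm{\bd}\norm{\nabla\Lh(\bw)}~\leq~\left(\frac1c+2\eta H\right)s_t~\leq~\left(\frac1c+2\eta H\right)(1+4\eta H)s~\leq~\frac{1+8\eta H}{c}\,s~,
\]
and $H\leq e^2\Lh(\bw)$ gives (b).

\subsection{Proof of \lemref{lem:spiral}}

Index the coordinates by $i=j-n-1$, and pad all vectors with zeros so that they lie in $\ell_2(\mathbb Z)$. The indices $0,\ldots,I$ correspond to actual coordinates, since $n<J-I$. Define $\br$ and $\bq$ to vanish for $i<0$, and for $i\geq0$ let
\[
r(i):=\alpha^i~,\qquad q(i):=(1-\alpha\beta)\alpha^i-(1-\beta^2)\beta^i~.
\]
Summing geometric series, and using $(1-\alpha\beta)^2-(1-\alpha^2)(1-\beta^2)=(\beta-\alpha)^2$, we get
\[
\norm{\br}^2=\frac1{1-\alpha^2}~,\qquad\norm{\bq}^2=\frac{(\beta-\alpha)^2}{1-\alpha^2}~,\qquad\bq^\top\br=\frac{(\beta-\alpha)^2}{(1-\alpha^2)(1-\alpha\beta)}~.
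\]
So the angle between $\bq$ and $\br$ has cosine $|\beta-\alpha|/(1-\alpha\beta)$. As $\beta\to1$, this tends to $|\mu-1|/(\mu+1)>c_0$. We show that the segment is nearly parallel to $\bq$ and the negative gradient is nearly parallel to $\br$.

Let $\sigma=\mathrm{sign}(\mu-1)=\mathrm{sign}(\beta-\alpha)$. The vector $\tilde\bq:=\sigma\beta^{n+1}(\by_{n+1}-\by_n)/(AK)$ vanishes for $i<0$. On the actual coordinates $i\geq0$,
\[
\tilde q(i)~=~\beta(\beta^{i+1}-\alpha^{i+1})-(\beta^i-\alpha^i)+\frac{\sigma\beta^{n+1}}A\mathbf 1_{i=0}~=~q(i)+\frac{\sigma\beta^{n+1}}A\mathbf 1_{i=0}~.
\]
Hence $\norm{\tilde\bq-\bq}\leq1/A+(\sum_{i>I}q(i)^2)^{1/2}$.

The vector $\tilde\br:=-2\nabla F(\by)/(P\alpha^{n+1})$ has entries $p_j|\ell'(y(j)/2)|/(P\alpha^{n+1})$. We split them into three sets.
\begin{itemize}
\item For $i<0$ we have $y(j)\geq K-1$. These entries sum to at most $e^{-(K-1)/2}/(P\alpha^J)=o(1)$.
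\item For $1\leq i\leq I$, both $y_n(j)$ and $y_{n+1}(j)$ are at most $-\Omega(K)$. So $\tilde r(i)=(1+o(1))\alpha^i$.
\item For $i=0$ and for $i>I$, we have $0\leq\tilde r(i)\leq(1+o(1))\alpha^i$.
\end{itemize}
It follows that $\norm{\tilde\br}_1=\Ocal(1)$ and $\norm{\tilde\br-\br}/\norm{\br}\leq\sqrt{1-\alpha^2}+\alpha^I+o(1)$.

Choose $\beta$ close to $1$, and then $I$ and $A$ large. This makes $\norm{\tilde\br-\br}/\norm{\br}$ and $\norm{\tilde\bq-\bq}/\norm{\bq}$ as small as we wish for large $m$, and both items follow.

\subsection{Proof of \thmref{thm:low}, item 2}

We modify the construction for item 1. Remove the rare points, and add a second family of spiral points $\gamma\bu+\frac12\be'_j$, $j\in[J']$, on new coordinates and with probabilities $P'(\alpha')^j$. Primes denote the objects given by \lemref{lem:spiral} for this family, with $\mu=\tau_0$ and the same $c_0$ and $K$. Since $\tau_0<1$, the new polygon is traversed inwards, towards heavier and heavier groups.

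\emph{Parameters.} Let $r:=\lambda(1-c)/2$ and $\omega:=2\epsilon+(r+\epsilon)/\tau_0$. Redefine $J$ as the smallest integer with $\beta^{-J}\geq m^{r+\epsilon}$, so that $P\alpha^J=\Theta(m^{-\omega})$. Let $n_0$ be the smallest integer with $(\beta')^{-n_0}\geq m^r$, and let $J':=n_0+I'$. Define $P'$ by $P'(\alpha')^{n_0}=m^{-\omega-\epsilon}$, so that $P'=\Theta(m^{r\tau_0-\omega-\epsilon})$.

As $\epsilon\to0$ and $\tau_0\to\tau$, the value $\omega$ tends from above to $r/\tau=\lambda(1+c)/2<1$. Also $r+r/\tau=\lambda$ and $r/\tau-r\tau=\lambda(1-\tau)$. We can therefore fix $\epsilon$ and $\tau_0$ so that, for large $m$, all spiral points have probability at least $m^{\epsilon-1}$, and
\[
m^{-\lambda(1-\tau)-\nu/2}\leq P'\leq m^{-3\epsilon}~,\qquad\lambda<r+\omega+\epsilon<\lambda+\nu~.
\]
As before, with probability $1-o(1)$ all empirical frequencies are within a factor $1+o(1)$ of the probabilities. The empirical risk gains the term $F'(\by')$, and $\bh$ gains the block $\nabla F'$.

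\emph{The run.} The coordinates $a$ and $\by$ move exactly as in item 1. In phase 1 we keep $\by'=\mathbf 0$, and $\norm{\nabla F'}_1=\Ocal(m^{-3\epsilon})=o(|\partial_a\Lh|)$. In phase 2, the extra part is used to carry $\by'$ to $\by'_{n_0}$ along two straight legs.
\begin{itemize}
\item The first leg raises the first $n_0$ coordinates to $K$. Its length is $\Ocal(K\sqrt{\log m})$, so it ends while $\by$ is on a segment with $\beta^{-n}=\Ocal(\sqrt{\log m})$. Until then $\norm{\nabla F}\geq m^{-2\epsilon}/\mathrm{polylog}(m)$, whereas $\norm{\nabla F'}_1=\Ocal(m^{-3\epsilon})$.
\item The second leg sets the remaining $I'$ coordinates. Its length is $\Ocal(Km^r)$, while the polygon of $\by$ has length $\Theta(Km^{r+\epsilon})$, so it ends within phase 2. During it $\norm{\nabla F}=\Omega(m^{-\omega})$, whereas $\norm{\nabla F'}_1\leq e^{-K/2}+\Ocal(m^{-\omega-\epsilon})$.
\end{itemize}
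So far $\norm{\nabla F'}_1=o(\norm{\bh})$, and leaving this block out of the main part costs relative error $o(1)$. Once $\by'=\by'_{n_0}$, we stop using extra parts, and $\by'$ tracks its polygon down to $\by'_0$ within the main part. The blocks are orthogonal, so the main part is still within $(\delta_0+o(1))\eta\norm{\bh}$ of $-\eta\bh$. By \lemref{lem:spiral} we still have $G=\Ocal(\norm{\bh})$. Choosing $\rho$ and $\gamma$ as before, the run satisfies \eqref{eq:gd}.

\emph{The error.} By \eqref{eq:time}, the inward trip takes $\Theta(Km^{r+\omega+\epsilon})$ steps, and everything before it takes $\Ocal(Km^{r+\omega+\epsilon})$ steps. So it ends at a time $t\in[m^\lambda,m^{\lambda+\nu}]$, and $t\leq m^2\leq T_0$. At that time $y'(1)\leq1-A'K|\beta'-\alpha'|<0$. Thus the point $\gamma\bu+\frac12\be'_1$ is misclassified, and
\[
\err(\bw_t)~\geq~P'\alpha'~\geq~m^{-\lambda(1-\tau)-\nu}~.
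\]
The run may continue with exact gradients.

\end{document}
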